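\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof}\ }{\hfill$\Box$\par\medskip}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\e}{\varepsilon}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf The minimal volatility for consistent estimation of mean reversion under distribution uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar stochastic differential equation, driven by $G$-Brownian motion with volatility in $[\us,1]$, starts from a fixed point and is observed $n$ times with step $h$. The drift is smooth and Lipschitz, its equilibrium does not depend on the parameter, and the parameter sets the strength of mean reversion. For small $h$ and bounded $nh^2$, we prove that the minimax upper mean squared error is of order
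$$\big(1+nh\min\{\us^{2/3},\ \us h^{-1/8}\}\big)^{-1},$$
uniformly in $\us\in(0,1]$. For the Ornstein-Uhlenbeck process no bound on $nh^2$ is needed. Fei and Fei studied the scheme $h\asymp n^{-1/2}$ with a fixed $\us>0$. In that scheme and for the drifts above, estimation that is consistent in capacity is possible if and only if $n^{9/16}\us\to\infty$. Their least squares estimator needs $n^{1/8}\us\to\infty$ already for the Ornstein-Uhlenbeck process. The lower bound hides a change of drift in excursions that end between two observations. The upper bound is attained by an estimator that uses neither $\us$ nor the volatility path.

\medskip\noindent
{\small\bf Key words:} $G$-Brownian motion; sublinear expectation; drift estimation; minimax lower bound; discrete observations; instrumental variable.

\medskip\noindent{\small\bf MR Subject Classification:} 60H10, 62M05, 62C20.
\end{abstract}

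\section{Introduction}

When the drift of an ergodic diffusion is estimated, the accuracy is governed by the length $T$ of the observation period. In regular models, discrete data with a small step carry asymptotically as much information on the drift as the whole path; see Gobet \cite{Go}, Kutoyants \cite{Ku} and S{\o}rensen \cite{So}, and Kasonga \cite{Ka} for least squares. The level of the noise may not matter at all. For an Ornstein-Uhlenbeck process started at zero, the least squares estimator (LSE) has the same law for every constant volatility.

Under distribution uncertainty the volatility is known only to lie in an interval $[\us,\bar\sigma]$, and it may react to the past of the process. Peng's $G$-Brownian motion \cite{Pe} describes this situation. Regression and mean estimation under sublinear expectation were treated by Lin et al.\ \cite{LSWY} and by Jin and Peng \cite{JP}. The long-time behaviour of equations driven by $G$-Brownian motion ($G$-SDEs) was studied by Hu et al.\ \cite{HLWZ} and by Zhao and Zhao \cite{ZZ}. In econometrics, Xu and Phillips \cite{XP} estimate autoregressions with deterministic time-varying variance. The Cauchy estimator, which uses the sign of the regressor as an instrument, was applied to autoregressions by So and Shin \cite{SS} and to volatility-robust inference by Ibragimov et al.\ \cite{IKS}.

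The work closest to ours is Fei and Fei \cite{FF}. They consider
$$dX(t)=a(\theta,X(t))dt+b(X(t))d\langle B\rangle(t)+dB(t),$$
observed $n$ times on $[0,T]$ with $T=\Delta n^{1/2}$, and give conditions for the quasi-sure consistency of an LSE weighted by the inverse squared volatility. They assume that $\us$ is a fixed positive number. Since $\us$ expresses what the observer is prepared to rule out, one would like to take it as small as possible. We know of no earlier result that determines how small it may be, or how the best attainable error depends on it.

We answer both questions for smooth Lipschitz drifts with a common equilibrium, where the parameter sets the strength of mean reversion, and for bounded Lipschitz $b$ (Assumption \ref{A}). This class contains the Ornstein-Uhlenbeck equation, which is the example of \cite{FF}. We start from a fixed point instead of assuming stationarity, and we normalize $\bar\sigma=1$. For small $h=T/n$ and bounded $nh^2$, the minimax risk is of order $1/(1+TI)$, where
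$$I=\min\{\us^{2/3},\ \us h^{-1/8}\}.$$
If the whole path is observed, $I$ is replaced by $\us^{2/3}$. So sampling loses information in order of magnitude as soon as $\us\ll h^{3/8}$. In the scheme of \cite{FF}, consistency in capacity survives exactly as long as $\us\gg n^{-9/16}$, while the whole path would allow $\us\gg n^{-3/4}$.

The exponents have a heuristic explanation. By using low volatility near the equilibrium, a prior can keep the process in a window of width $r$ for most of the time. The price is a flow of excursions, which give information at rate $\us^2/r$. Inside the window the path gives information at rate $r^2/\us^2$, and the best $r$ yields $\us^{2/3}$. A discrete observer, however, misses the excursions that end before the next observation. To this observer the window appears to have variance rate $(\us^2/r)\sqrt h$, so it gives information only at rate $r^3/(\us^2\sqrt h)$. The best $r$ now yields $\us h^{-1/8}$.

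The main new steps are a construction that realizes the second mechanism (Lemma \ref{Lhide}) and an instrument that withstands every prior (Lemma \ref{Ldrift}). Several ingredients are older. Slowing a process near a point is the usual route to sticky Brownian motion \cite{EP}, and it is used to localize controlled martingales in \cite{GPZ}. Our comparison of two parameters is a coupling by change of measure in the spirit of \cite{ATW}. Different continuous-time models with the same law on a grid appear in \cite{Br}. Our estimator is a modification of the Cauchy estimator.

Section 2 fixes the priors and records two standard tools. Section 3 states the main theorem and derives it from lemmas that are proved in Section 4. Section 5 compares the result with least squares for the Ornstein-Uhlenbeck process, and Section 6 concludes.

\section{Preliminaries on sublinear expectation}

Let $0<\us\le1$. Throughout, we write $\e=\us^2$.

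\begin{definition}
A continuous martingale $(B(t))_{t\le T}$ on some filtered probability space is called admissible if $B(0)=0$ and $d\langle B\rangle(t)=\sigma_t^2dt$ with $\e\le\sigma_t^2\le1$. We call $\sigma_t^2$ its variance rate. The prior set $\mathcal P$ consists of the laws of all admissible martingales, and
$$\hE[\xi]=\sup_{P\in\mathcal P}E_P[\xi],\qquad \mathbb V(A)=\sup_{P\in\mathcal P}P(A).$$
\end{definition}

On the domain of Peng's $G$-expectation with $G(\alpha)=\frac12(\alpha^+-\e\alpha^-)$, the functional $\hE$ coincides with it; see \cite{DHP} and \cite[Remark 3.6]{DNS}. The canonical process is then a $G$-Brownian motion. Our proofs work under one prior at a time and use classical stochastic calculus. We put $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

\begin{lemma}\label{Gir}
Let $B'$ be admissible under $P$, with variance rate $s_t^2$. Let $\rho$ be progressively measurable with $E\int_0^T\rho_t^2s_t^{-2}dt\le1/16$. Then there are a probability $Q\sim P$ and a process $\tilde B$, admissible under $Q$, such that $\langle\tilde B\rangle=\langle B'\rangle$ and
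$$\|P-Q\|\le\frac12,\qquad P\Big(\tilde B\not\equiv B'+\int_0^\cdot\rho_tdt\Big)\le\frac14.$$
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $\int_0^\cdot\rho^2s^{-2}dt$ reaches $1/4$, or $T$ if there is none. Then $P(\tau<T)\le1/4$. Let $L$ be the terminal value of the stochastic exponential of $-\int_0^{\cdot\wedge\tau}\rho s^{-2}dB'$. By Novikov's criterion and Girsanov's theorem, $dQ=L\,dP$ defines a probability under which $\tilde B=B'+\int_0^{\cdot\wedge\tau}\rho\,dt$ is admissible. Finally $EL^2\le e^{1/4}\le2$, so $\|P-Q\|=\frac12E|L-1|\le\frac12$.
\end{proof}

\begin{lemma}\label{Two}
{\rm(Le Cam's two-point bound, see \cite[Chapter 2]{Ts})} If $\|\mu-\mu'\|\le3/4$, then for all real $\theta,\theta'$ every statistic $\hat\theta$ satisfies
$$\max\big\{E_\mu|\hat\theta-\theta|^2,\ E_{\mu'}|\hat\theta-\theta'|^2\big\}\ge(\theta-\theta')^2/16.$$
\end{lemma}

\begin{proof}
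Integrate $|\hat\theta-\theta|^2+|\hat\theta-\theta'|^2\ge(\theta-\theta')^2/2$ against $\mu\wedge\mu'$, which has mass at least $1/4$.
\end{proof}

\section{Minimax risk and the limit of consistency}

We study the $G$-SDE
\begin{equation}\label{SDE}
dX(t)=a(\theta,X(t))dt+b(X(t))d\langle B\rangle(t)+dB(t),\qquad X(0)=x_0\in\mathbb R,
\end{equation}
with known functions $a,b$ and an unknown parameter $\theta\in\Theta$.

\begin{assumption}\label{A}
There are constants $0<\kappa\le K$ for which the following hold.\\
{\rm(H1)}. $\Theta$ is a compact interval of positive length $|\Theta|$.\\
{\rm(H2)}. $a(\theta,x)=-k(\theta,x)x$, where $k\in C^2(\Theta\times\mathbb R)$ and
$$\kappa\le k\le K,\qquad \kappa\le\partial_\theta k\le K,\qquad |\partial_x\partial_\theta k|\vee|\partial_xa|\vee|\partial_x^2a|\le K.$$
{\rm(H3)}. $|b(x)|\le K$ and $|b(x)-b(y)|\le K|x-y|$ for all $x,y$.
\end{assumption}

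Examples with $\Theta\subset(0,\infty)$ are $a=-\theta x$, $a=-\theta x-\tanh x$ and $a=-\theta(2x+\sin x)$. Since $k(\theta,x)=-\int_0^1\partial_xa(\theta,ux)du$, we also have $|\partial_xk|\le K$.

Equation (\ref{SDE}) can be solved uniquely path by path, as a measurable function of $(B,\langle B\rangle)$. Hence a solution driven by an admissible martingale on any space has the law that $X$ has under some prior.

From now on $c,C$ and $h_0\le1$ denote positive constants that depend only on $\Theta,\kappa,K,x_0$, unless we say otherwise. In particular, they never depend on $\us$, $n$, $h$ or the prior.

The data are $X_i=X(t_i)$, where $t_i=ih$, $0\le i\le n$, and $T=nh$. Put
$$\mathcal R=\inf_{\hat\theta}\sup_{\theta\in\Theta}\hE|\hat\theta-\theta|^2,\qquad I=\min\{\us^{2/3},\ \us h^{-1/8}\}=\min\{\e^{1/3},\ \e^{1/2}h^{-1/8}\},$$
where the infimum is over all Borel functions of the data.

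We now define the estimator. Let $\Phi_u(\theta,x)$ be the flow of the equation $\dot y=a(\theta,y)$, and let $\psi(z)=\min\{z^2,(4K)^{-2}\}$. The residuals are
$$\zeta_i(\theta)=X_{i+1}-\Phi_h(\theta,X_i)-b(X_i)\,\psi\big(X_{i+1}-\Phi_h(\theta,X_i)\big).$$
For $\ell\in\{1,\frac12,\frac14,\dots\}$ put $r_\ell=\max\{\ell^2,\ell h^{1/4}\}$ and, with $\sgn0=0$,
$$g_\ell(x)=\sgn x+\frac{\ell x}{x^2+r_\ell^2},\qquad
\Psi_\ell(\theta)=\sum_{i=0}^{n-1}g_\ell(X_i)\zeta_i(\theta),\qquad
D_\ell=h\sum_{i=0}^{n-1}X_ig_\ell(X_i).$$
Let $\hat\theta_\ell$ be the smallest minimizer of $|\Psi_\ell|$ on $\Theta$. Our estimator is
\begin{equation}\label{est}
\tilde\theta=\hat\theta_{\hat\ell},\qquad\mbox{where $\hat\ell$ is the largest maximizer of }\ \ell^{-1/2}\min\{D_\ell,T\ell\}.
\end{equation}
A maximizer exists because the criterion lies between $0$ and $T\ell^{1/2}$. The estimator involves neither $\us$ nor $\sigma_t$.

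\begin{theorem}\label{Th}
Under Assumption \ref{A}, for all $n\ge1$, $0<h\le h_0$ and $0<\us\le1$,
$$\frac{c}{1+TI}\ \le\ \mathcal R\ \le\ \sup_{\theta\in\Theta}\hE|\tilde\theta-\theta|^2\ \le\ \frac{C}{1+TI}+C\omega^2.$$
Here $\omega=\sqrt h$. One may take $\omega=h$ if $b=0$, and $\omega=0$ if $b=0$ and $a$ is linear in $x$. In particular, if $nh^2\le\Delta^2$, then $\mathcal R\asymp(1+TI)^{-1}$ with constants that also depend on $\Delta$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\theta$ and $\theta'=\theta+\delta$ belong to $\Theta$, with $\delta>0$. Call $(X,X')$ a \emph{matched pair} if $X$ solves (\ref{SDE}) with parameter $\theta$ and an admissible $B$, if $X'(t_i)=X(t_i)$ for all $i$, and if
\begin{equation}\label{pair}
dX'=a(\theta',X')dt+b(X')d\langle B'\rangle+dB'+\rho_tdt
\end{equation}
for a progressively measurable $\rho$ and an admissible $B'$ with variance rate $s_t^2$. The \emph{cost} of the pair is $E\int_0^T\rho_t^2s_t^{-2}dt$.

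By Lemmas \ref{Ltrap} and \ref{Lhide} there is a matched pair of cost at most $C\delta^2(1+TI)$. Choose $c_1\in(0,|\Theta|]$ so small that this is at most $1/16$ whenever $\delta\le c_1(1+TI)^{-1/2}$. Take $Q,\tilde B$ from Lemma \ref{Gir}, and let $\tilde X$ solve (\ref{SDE}) with parameter $\theta'$ and noise $\tilde B$. By pathwise uniqueness, $P(\tilde X\not\equiv X')\le1/4$. So the law of $(X(t_i))_i$ under $P$ and the law of $(\tilde X(t_i))_i$ under $Q$ are at distance at most $3/4$. Lemma \ref{Two} shows that every estimator satisfies
\begin{equation}\label{twopoint}
\max_{\vartheta\in\{\theta,\theta+\delta\}}\hE|\hat\theta-\vartheta|^2\ge\delta^2/16\qquad\mbox{if }\ \delta\le c_1(1+TI)^{-1/2},
\end{equation}
where $\vartheta$ is the true parameter in each term. The largest such $\delta$ gives the lower bound.

\emph{Upper bound.} Fix $\theta$ and $P\in\mathcal P$. Lemma \ref{Lerr} provides random variables $\Xi_\ell\ge0$ and a constant $C_0\ge1$ such that, for all $\ell$ and $d>0$,
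\begin{align}
&E[\Xi_\ell^2;\,D_\ell\le d]\le C(1+d),\label{U1}\\
&|\hat\theta_\ell-\theta|\le C\,\Xi_\ell/D_\ell+C\omega\quad\mbox{on }\{D_\ell>0\},\label{U2}\\
&T\ell\le C_0(D_\ell+\Xi_\ell)\quad\mbox{if }\ell\le I.\label{U3}
\end{align}
Splitting the range of $D_\ell$ into dyadic intervals and using (\ref{U1}), we get for $d\ge1$
\begin{equation}\label{peel}
E[\Xi_\ell^2/D_\ell^2;\,D_\ell\ge d]\le\sum_{j\ge0}\frac{C(1+2^{j+1}d)}{(2^jd)^2}\le\frac Cd.
\end{equation}
Let $\ell_*$ be the power of $1/2$ in $(I/2,I]$, and let $c_0=1/(2C_0)$. We may assume $c_0^2T\ell_*\ge1$, since otherwise the bound $|\tilde\theta-\theta|\le|\Theta|$ suffices. Put $\Omega_0=\{D_{\ell_*}\ge c_0T\ell_*\}$. Outside $\Omega_0$, (\ref{U3}) gives $\Xi_{\ell_*}\ge c_0T\ell_*$. Hence $P(\Omega_0^c)\le C/(T\ell_*)$ by (\ref{U1}).

On $\Omega_0$ the maximum in (\ref{est}) is at least $c_0T\ell_*^{1/2}$. Therefore
$$\hat\ell\ge c_0^2\ell_*,\qquad D_{\hat\ell}\ge c_0T(\ell_*\hat\ell)^{1/2}\ge1.$$
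We apply (\ref{U2}) and (\ref{peel}) to each possible value of $\hat\ell$ and sum a geometric series:
$$E|\tilde\theta-\theta|^2\le|\Theta|^2P(\Omega_0^c)+C\omega^2+\sum_{\ell\ge c_0^2\ell_*}\frac{C}{T(\ell_*\ell)^{1/2}}\le\frac{C}{T\ell_*}+C\omega^2.$$
This proves the upper bound. If $nh^2\le\Delta^2$, then $\omega^2(1+TI)\le h+nh^2\le1+\Delta^2$, which gives the last assertion.
\end{proof}

When $\us$ depends on $n$, so does the prior set, and the natural mode of convergence is in capacity. We call $\hat\theta_n$ \emph{consistent} if $\mathbb V(|\hat\theta_n-\theta|>u)\to0$ for every true value $\theta\in\Theta$ and every $u>0$.

\begin{corollary}\label{Cor}
Let Assumption \ref{A} hold, let $T=\Delta n^{1/2}$ with $\Delta>0$ fixed, and let $\us=\us_n\in(0,1]$.\\
{\rm(i)} For large $n$,
$$\mathcal R\asymp\min\big\{1,\ n^{-1/2}\us_n^{-2/3}+n^{-9/16}\us_n^{-1}\big\}.$$
A consistent estimator exists if and only if $n^{9/16}\us_n\to\infty$.\\
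{\rm(ii)} If the whole path on $[0,T]$ is observed, the minimax risk is of order $(1+T\us_n^{2/3})^{-1}$. A consistent estimator then exists if and only if $n^{3/4}\us_n\to\infty$.
\end{corollary}

\begin{proof}
Here $nh^2=\Delta^2$ and $TI\asymp\min\{n^{1/2}\us_n^{2/3},n^{9/16}\us_n\}$, which gives the order of $\mathcal R$. If $n^{9/16}\us_n\to\infty$, then both terms of the minimum diverge and $\tilde\theta$ is consistent. Otherwise $TI$ is bounded along a subsequence, and (\ref{twopoint}) holds there for two fixed parameter values. This excludes consistency, because the risk of a consistent estimator, projected onto $\Theta$, tends to zero at each parameter value.

For (ii), the pair in Lemma \ref{Ltrap} has $X'=X$ at all times. So (\ref{twopoint}) holds for estimators based on the path, with $\us^{2/3}$ in place of $I$. For the upper bound, sample the path with a sufficiently small step and apply Theorem \ref{Th}.
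\end{proof}

\begin{remark}{\rm
The lower bound relies on the common equilibrium. If $a(\theta,x)=\theta-x$ and $b=0$, the average of $(X_{i+1}-e^{-h}X_i)/(1-e^{-h})$ has risk at most $C/T$, even for $\us=0$.}
\end{remark}

\section{Several lemmas}

We begin with inequalities that serve both bounds. For numbers $k\ge\kappa$, $|b|\le K$ and $0\le s\le1$, write
$$\mathcal LF(z)=(-kz+bs^2)F'(z)+\tfrac12s^2F''(z).$$

\begin{lemma}\label{Lyap}
There is an even subadditive function $H$, smooth on $[0,\infty)$, with $H(0)=0$ and $1\le H'\le C$ on $(0,\infty)$, such that for all $k,b,s$ as above
\begin{align}
\mathcal LH(z)&\le-s^2\qquad(z\ne0),\label{LH}\\
\mathcal L|z|^p&\le|z|^{p-2}(Cs^2-\kappa z^2)\qquad(p=2,3,4).\label{Lp}
\end{align}
Moreover, every solution of (\ref{SDE}) and every stopping time $\tau\le T$ satisfy
\begin{equation}\label{energy}
EX(\tau)^2+\kappa E\int_0^\tau X(t)^2dt\le x_0^2+CE\langle B\rangle(\tau).
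\end{equation}
\end{lemma}

\begin{proof}
Take $H(z)=|z|+\Lambda(1-e^{-\mu|z|})$ with $\mu=2K+2$ and $\Lambda=e^{\mu(K+1)/\kappa}$. It is an increasing concave function of $|z|$ that vanishes at zero, so it is subadditive. For $z\neq0$,
$$\mathcal LH(z)\le s^2\big(K-\kappa|z|-\Lambda\mu e^{-\mu|z|}\big).$$
The bracket is at most $-1$, both for $\kappa|z|\ge K+1$ and for $\kappa|z|<K+1$. Inequality (\ref{Lp}) follows from $Ks^2|z|\le\frac\kappa2z^2+\frac{K^2}{2\kappa}s^2$. It\^o's formula with $p=2$ gives (\ref{energy}).
\end{proof}

The next two lemmas construct matched pairs, as defined at (\ref{pair}). The first one traps the process near the equilibrium.

\begin{lemma}\label{Ltrap}
There is a matched pair with $X'=X$ whose cost is at most $C\delta^2(1+T\e^{1/3})$.
\end{lemma}

\begin{proof}
Put $r=\e^{2/3}$. Let $\sigma:\mathbb R\to[\us,1]$ be Lipschitz, equal to $\us$ on $[-r,r]$ and to $1$ outside $[-2r,2r]$. Let $X$ solve (\ref{SDE}) with $dB=\sigma(X)dW$, where $W$ is a Brownian motion.

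Define $H_r$ by $H_r(0)=0$, $H_r'(x)=H'(r)x/r$ for $|x|\le r$, and $H_r'=H'$ elsewhere. Then $0\le H_r(x)\le C|x|$, and $H_r$ is $C^1$ and piecewise $C^2$. The generator of $X$ applied to $H_r$ is at most $C\e/r$ for $|x|<r$. By (\ref{LH}), it is at most $-\sigma(x)^2$ for $|x|>r$. In both cases it is at most $C\e/r-\sigma(x)^2$. It\^o's formula and (\ref{energy}) now give
$$E\langle B\rangle(T)+E\int_0^TX^2dt\le C(1+T\e^{1/3}).$$
Take $X'=X$, $B'=B$ and $\rho=a(\theta,X)-a(\theta',X)$. Then $|\rho|\le K\delta|X|$, and
$$x^2/\sigma(x)^2\le4r^2/\e+x^2=4\e^{1/3}+x^2.$$
The bound on the cost follows.
\end{proof}

This settles the case $\e\ge h^{3/4}$, in which $I=\e^{1/3}$. In the other case we let $X$ and $X'$ differ between observations.

\begin{lemma}\label{Lhide}
Let $h\le h_0$ and $\e<h^{3/4}$, so that $I=\e^{1/2}h^{-1/8}$. Then there is a matched pair whose cost is at most $C\delta^2(1+TI)$.
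\end{lemma}

\begin{proof}
Put $\lambda=h^{3/4}$ and $r=\e^{1/2}h^{1/8}$. We shall use the relations
\begin{equation}\label{scales}
\e h/\lambda=r^2,\qquad \lambda r/h=r\sqrt h/\lambda=I,\qquad r^2\le\e\le I.
\end{equation}
We take $h_0$ so small that $\e\le1/8$.

\emph{Step 1: the process $X$.} We build $X=U+V+Y$ from a small component $U$, the old excursions $V$ and a fresh excursion $Y$. Let $W^U,W^V,W^Y$ be independent Brownian motions, and start from $(U,V,Y)=(0,x_0,0)$. On each interval $[t_i,t_{i+1})$ let
$$dZ=\big(-k(\theta,X)Z+b(X)s_Z^2\big)dt+s_ZdW^Z,\qquad Z\in\{U,V,Y\},$$
where
$$s_U=\us,\qquad s_V=\tfrac12{\bf1}_{\{V\ne0\}},\qquad s_Y=\tfrac12{\bf1}_{\{Y\ne0\}}.$$
Once $V$ or $Y$ is at zero, it stays there until the end of the interval. There are at most two such absorptions in an interval. Between them the coefficients are locally Lipschitz with linear growth, so the system is well defined. At each $t_i$ with $i\ge1$, set
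$$U(t_i)=(1-\lambda)U(t_i-),\qquad V(t_i)=V(t_i-)+Y(t_i-),\qquad Y(t_i)=\lambda U(t_i-).$$
This leaves the sum unchanged. Hence $X$ is continuous and solves (\ref{SDE}) with $B=\sum_Z\int s_ZdW^Z$. The variance rate $\sigma_t^2=\e+s_V^2+s_Y^2$ lies in $[\e,1]$.

\emph{Step 2: moments.} By (\ref{Lp}), $EU^2$ grows by at most $C\e h$ during an interval. At the end of the interval it is multiplied by a factor at most $1-\lambda$. So $EU^2\le C\e h/\lambda$ at all times. In turn, $EU^4$ grows by at most $C\e hr^2$ during an interval, and the same argument applies. Thus
\begin{equation}\label{mU}
EU(t)^2\le Cr^2,\qquad EU(t)^4\le Cr^4.
\end{equation}
The same bounds hold for the left limits.

By (\ref{LH}), the drift of $H(V)+H(Y)$ within an interval is at most $-s_V^2-s_Y^2$. No local time appears, because $V$ and $Y$ are stopped at zero. By subadditivity, the jump of $H(V)+H(Y)$ at $t_i$ is at most $H(\lambda U(t_i-))$, whose mean is at most $C\lambda r$. Hence
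$$E\int_0^T(s_V^2+s_Y^2)dt\le H(x_0)+Cn\lambda r.$$
With (\ref{scales}) and (\ref{energy}), this yields
\begin{equation}\label{mX}
E\int_0^T(\sigma_t^2+X^2)dt\le C(1+TI).
\end{equation}

Finally, let $t\in[t_i,t_{i+1})$ and $y=Y(t_i)$, and let $E_i$ denote conditional expectation at time $t_i$. From (\ref{LH}), $E_i|Y(t)|\le H(y)\le C|y|$. Then (\ref{Lp}) gives $E_i|Y(t)|^3\le|y|^3+Ch|y|$. By the Cauchy-Schwarz inequality, $E_iY(t)^2\le C(y^2+\sqrt h|y|)$. Since $Ey^2\le C\lambda^2r^2$, we obtain
\begin{equation}\label{mY}
\lambda^{-2}EY(t)^2\le C(r^2+r\sqrt h/\lambda)\le CI.
\end{equation}

\emph{Step 3: the process $X'$.} Put $\gamma=k(\theta',0)-k(\theta,0)\in(0,K\delta]$. For $t\in[t_i,t_{i+1})$ define
$$\beta_t=e^{\gamma(t_{i+1}-t)},\qquad\alpha_t=\frac{1-\lambda}{\lambda}(\beta_t-1),\qquad X'=\beta U+V+(1-\alpha)Y.$$
Then
$$X'-X=(\beta-1)\Big(U-\frac{1-\lambda}{\lambda}Y\Big).$$
The second factor vanishes at $t_i$, and the first tends to zero as $t\uparrow t_{i+1}$. So $X'$ extends continuously to $[0,T]$ and equals $X$ at every observation time. Moreover
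$$0\le\beta-1\le C\delta h,\quad 0\le\alpha\le C\delta h^{1/4},\quad|\dot\alpha|\le C\delta/\lambda,\quad|X'-X|\le C\delta(|U|+|Y|).$$
As $\delta\le|\Theta|$, we can choose $h_0$ so that $\beta\le2$ and $\alpha\le1/2$. The martingale part $B'$ of $X'$ has variance rate
$$s^2=\beta^2\e+s_V^2+(1-\alpha)^2s_Y^2\in[\e,1],$$
so it is admissible. Note that $s^2\le4\sigma_t^2$, and that $s^2\ge1/16$ unless $V=Y=0$.

\emph{Step 4: the cost.} By the product rule, (\ref{pair}) holds with $\rho=\rho^a+\rho^b$, where
\begin{align*}
\rho^a&=\big(k(\theta',X')-k(\theta,X)\big)X'-\gamma\beta U-\dot\alpha Y,\\
\rho^b&=b(X)\big(\beta\e+s_V^2+(1-\alpha)s_Y^2\big)-b(X')s^2.
\end{align*}
The bracket in $\rho^b$ differs from $s^2$ by at most $C\delta s^2$. By (H3), $|\rho^b|\le C\delta s^2(1+|U|+|Y|)$.

If $V=Y=0$, then $X=U$ and $X'=\beta U$. The choice of $\gamma$ now cancels the first-order term:
$$|\rho^a|=\big|k(\theta',\beta U)-k(\theta,U)-\gamma\big|\,\beta|U|\le C\delta U^2,$$
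by the bounds on $\partial_xk$ and $\partial_x\partial_\theta k$. Otherwise we use the identity
$$\big(k(\theta',X')-k(\theta,X)\big)X'=a(\theta,X)-a(\theta',X')+k(\theta,X)(X-X'),$$
which gives $|\rho^a|\le C\delta(|X|+|U|+|Y|/\lambda)$. We have $s^2\ge\e$ in the first case and $s^2\ge1/16$ in the second. Therefore, at all times,
$$\frac{\rho^2}{s^2}\le C\delta^2\Big(\frac{U^4}{\e}+U^2+\sigma_t^2+X^2+\frac{Y^2}{\lambda^2}\Big).$$
By (\ref{scales})--(\ref{mY}), the expected integral of the right-hand side is at most $C\delta^2(1+TI)$.
\end{proof}

We turn to the upper bound. Fix $\theta$ and $P\in\mathcal P$, and omit $\theta$ from $a$, $\Phi$ and $\zeta_i$. Again $E_i$ denotes conditional expectation at time $t_i$. When the index $i$ is fixed, we write $x=X_i$ and, for $0\le u\le h$,
$$x_u=X(t_i+u),\qquad N_u=B(t_i+u)-B(t_i),\qquad A_u=\langle N\rangle_u,\qquad\eta_u=x_u-\Phi_u(x).$$
Put $v_i=E_iA_h\le h$. We have $|\Phi_u(x)-x|\le Kh|x|$ and
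\begin{equation}\label{eta}
\eta_u=N_u+\int_0^u\big(a(x_t)-a(\Phi_t(x))\big)dt+\int_0^ub(x_t)dA_t.
\end{equation}
Let a star denote the running maximum of the absolute value. Gronwall's lemma gives $\eta_u^*\le C(N_u^*+A_u)$. By Doob's inequality, every stopping time $\nu\le h$ satisfies
\begin{equation}\label{doob}
E_i(\eta_\nu^*)^2\le CE_iA_\nu.
\end{equation}

The next lemma measures the noise in the residuals by $v_i$, which may be far smaller than $h$.

\begin{lemma}\label{Lres}
We have $E_i\zeta_i^2\le Cv_i$ and $|E_i\zeta_i|\le C\omega(v_i+h|X_i|)$.
\end{lemma}

\begin{proof}
The function $\psi$ has Lipschitz constant $1/(2K)$. So $|\zeta_i|\le\frac32|\eta_h|$, and (\ref{doob}) gives the first bound. By (\ref{eta}),
\begin{equation}\label{bias}
E_i\zeta_i=E_i\int_0^h\big(a(x_u)-a(\Phi_u(x))\big)du+E_i\int_0^h\big(b(x_u)-b(x)\big)dA_u+b(x)\big(v_i-E_i\psi(\eta_h)\big).
\end{equation}
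Taylor's formula and (\ref{doob}) give $|E_i[a(x_u)-a(\Phi_u(x))]|\le K|E_i\eta_u|+Cv_i$. From (\ref{eta}) and Gronwall's lemma we then get $|E_i\eta_u|\le Cv_i$. So the first term of (\ref{bias}) is at most $Chv_i$ in absolute value, which settles the case $b=0$. If in addition $a$ is linear, then $E_i\eta_u$ solves a homogeneous linear equation with zero initial value, and $E_i\zeta_i=0$.

For general $b$, note that $E_iA_h^2\le hv_i$. The second term of (\ref{bias}) is bounded by
$$KE_i\big[(\eta_h^*+Kh|x|)A_h\big]\le C\sqrt h\,v_i+Ch^2|x|.$$
For the third term, (\ref{eta}) gives $E_i(\eta_h-N_h)^2\le Chv_i$. Hence
$$E_i|\psi(\eta_h)-\psi(N_h)|\le E_i|\eta_h^2-N_h^2|\le C\sqrt h\,v_i.$$
Also $0\le z^2-\psi(z)\le16K^2z^4$ and $E_iN_h^4=6E_i\int_0^hN_u^2dA_u\le6hv_i$. Since $E_iN_h^2=v_i$, we conclude that $|v_i-E_i\psi(\eta_h)|\le C\sqrt h\,v_i$.
\end{proof}

Put $\mathcal D_iF=E_iF(X_{i+1})-F(X_i)$. The following inequality is the core of the upper bound. Up to telescoping terms, it says that $D_\ell$ controls the variance of $\Psi_\ell$, and that $D_\ell$ grows at least at rate $c\ell$ when $\ell\le I$.

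\begin{lemma}\label{Ldrift}
Let $h\le h_0$. For each $\ell$ there is a function $F$ with Lipschitz constant at most $C$ such that, for all $i$,
$$\big(1+g_\ell(X_i)^2\big)v_i+\ell h{\bf1}_{\{\ell\le I\}}\le\mathcal D_iF+ChX_ig_\ell(X_i).$$
The constant $C$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
Call a sequence $(q_i)$ \emph{controlled} if $q_i\le\mathcal D_iF+Ch|X_i|$ for all $i$, for one nonrandom function $F$ with Lipschitz constant at most $C$. Sums and constant positive multiples of controlled sequences are controlled.

\emph{Step 1: occupation bounds.} For $R>0$ put
$$f_R(y)=\frac{R}{y^2+R^2},\quad F_R(y)=\int_0^y\arctan(z/R)dz,\quad J_i(R)=E_i\int_0^hf_R(x_u)dA_u,$$
and let $p_i=E_i\int_0^h|x_u|du$. Since $F_R''=f_R$ and $|F_R'|\le\pi/2$, It\^o's formula gives
\begin{equation}\label{J}
J_i(R)\le2\mathcal D_iF_R+\pi K(p_i+v_i).
\end{equation}
Take $R_0=1/(4\pi K)$. From $1\le2R_0f_{R_0}(y)+|y|/R_0$ and $dA_u\le du$ we get $v_i\le2R_0J_i(R_0)+p_i/R_0$. Inserting (\ref{J}) and rearranging,
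$$p_i+v_i\le8R_0\mathcal D_iF_{R_0}+C_1p_i,\qquad C_1=2+2/R_0.$$
Next, $x_u$ is the conditional mean at time $t_i+u$ of $X_{i+1}-\int_u^ha(x_t)dt-\int_u^hb(x_t)dA_t$. Thus $E_i|x_u|\le E_i|X_{i+1}|+K(p_i+v_i)$. With $F_0(y)=|y|$, this gives
$$p_i\le h|x|+h\mathcal D_iF_0+Kh(p_i+v_i).$$
If $C_1Kh_0\le1/2$, the last two displays show that $p_i+v_i$ is controlled. By (\ref{J}), so is $J_i(R)$, with constants independent of $R$.

\emph{Step 2: passage to the observed point.} From $y^2+R^2\le2(x^2+R^2)+2(y-x)^2$ and $f_R\le1/R$ we obtain
$$f_R(x)\le2f_R(y)+2R^{-2}f_R(x)(y-x)^2.$$
Let $\nu\le h$ be a stopping time with $A_\nu\le w$, where $w$ is a constant. Put $y=x_u$ and integrate against $dA_u$ over $[0,\nu]$. By (\ref{doob}), there is a constant $C_2$ such that
$$f_R(x)E_iA_\nu\le2J_i(R)+C_2wR^{-2}f_R(x)\big(E_iA_\nu+h^2x^2\big).$$
Since $|x|f_R(x)\le1$, it follows that
\begin{equation}\label{freeze}
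f_R(x)E_iA_\nu\le4J_i(R)+h|x|\qquad\mbox{whenever }R^2\ge2C_2w.
\end{equation}

\emph{Step 3: the variance.} Write $r=r_\ell$. Apply (\ref{freeze}) with $\nu=w=h$ and $R=r+\sqrt{2C_2h}$. It shows that $f_R(X_i)v_i$ is controlled. Because $R\ge r$,
$$g_\ell(x)^2\le2+\frac{2\ell^2}{x^2+r^2}\le2+\frac{2\ell^2R}{r^2}f_R(x).$$
By the definition of $r_\ell$, we have $\ell^2R/r^2\le1+\sqrt{2C_2}$. Hence $(1+g_\ell(X_i)^2)v_i$ is controlled.

\emph{Step 4: the growth.} Let $\ell\le I$. Then $\ell r=\max\{\ell^3,\ell^2h^{1/4}\}\le\e$. Since $A_h\ge\e h$, the process $A$ reaches $w=\ell rh$ at a stopping time $\nu\le h$. This is the only use of the lower volatility bound. For small $h_0$ we have $r^2/w\ge h^{-3/4}\ge2C_2$. So (\ref{freeze}) applies with $R=r$, and $\ell rhf_r(X_i)$ is controlled. Finally,
$$\ell h=\ell rhf_r(x)+\frac{\ell hx^2}{x^2+r^2}\le\ell rhf_r(x)+hxg_\ell(x).$$
Adding this to Step 3 and using $|x|\le xg_\ell(x)$ proves the lemma.
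\end{proof}

\begin{lemma}\label{Lerr}
Let $h\le h_0$. For each $\ell$ there is a random variable $\Xi_\ell\ge0$ satisfying (\ref{U1})--(\ref{U3}).
\end{lemma}

\begin{proof}
Take $F$ from Lemma \ref{Ldrift} and write $g=g_\ell$. For $0\le j\le n$ put
\begin{align*}
D(j)&=h\sum_{i<j}X_ig(X_i),& M(j)&=\sum_{i<j}\big(F(X_{i+1})-E_iF(X_{i+1})\big),\\
S(j)&=\sum_{i<j}\big(1+g(X_i)^2\big)v_i,& L(j)&=\sum_{i<j}g(X_i)(\zeta_i-E_i\zeta_i).
\end{align*}
Let $\Xi(j)=1+|X_j|+|M(j)|+|L(j)|$ and $\Xi_\ell=\Xi(n)$. Since $\sum_{i<j}\mathcal D_iF=F(X_j)-F(X_0)-M(j)$, Lemma \ref{Ldrift} gives
\begin{equation}\label{sum}
S(j)+\ell t_j{\bf1}_{\{\ell\le I\}}\le C\big(\Xi(j)+D(j)\big).
\end{equation}
The case $j=n$ proves (\ref{U3}).

The conditional variance of $F(X_{i+1})$ is at most $CE_i\eta_h^2\le Cv_i$. For a stopping time $\tau$ with values in $\{0,\dots,n\}$, we use this bound, Lemma \ref{Lres} and (\ref{energy}), and then (\ref{sum}):
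$$E\,\Xi(\tau)^2\le C\big(1+ES(\tau)\big)\le C\big(1+E\,\Xi(\tau)+ED(\tau)\big).$$
All terms are finite, so $E\,\Xi(\tau)^2\le C(1+ED(\tau))$. Take $\tau=\max\{j\le n:D(j)\le d\}$. This is a stopping time, because $D$ is nondecreasing and $D(j+1)$ is known at time $t_j$. We have $D(\tau)\le d$, and $\tau=n$ on $\{D_\ell\le d\}$. This proves (\ref{U1}).

It remains to prove (\ref{U2}). Differentiating the flow in the parameter gives
$$\partial_\theta\Phi_h(\vartheta,x)=-\int_0^h\exp\Big(\int_u^h\partial_xa(\vartheta,\Phi_t)dt\Big)\,\partial_\theta k(\vartheta,\Phi_u)\,\Phi_u\,du,$$
where $\Phi_u=\Phi_u(\vartheta,x)$. For $x\ne0$ we have $\Phi_u/x\ge e^{-Kh}$, so $-\sgn(x)\,\partial_\theta\Phi_h(\vartheta,x)\ge ch|x|$. The map $z\mapsto z-b(x)\psi(z)$ has slopes at least $1/2$, and $g(x)$ has the sign of $x$. Therefore
$$\Psi_\ell(\vartheta')-\Psi_\ell(\vartheta)\ge c(\vartheta'-\vartheta)D_\ell\qquad\mbox{for }\vartheta<\vartheta'.$$
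By the definition of $\hat\theta_\ell$, it follows that $cD_\ell|\hat\theta_\ell-\theta|\le2|\Psi_\ell(\theta)|$. Lemma \ref{Lres} and (\ref{sum}) give
$$|\Psi_\ell(\theta)|\le|L(n)|+C\omega\big(S(n)+D_\ell\big)\le C\,\Xi_\ell+C\omega D_\ell,$$
and (\ref{U2}) follows.
\end{proof}

\section{An example}

Consider the Ornstein-Uhlenbeck equation
$$dX(t)=-\theta X(t)dt+dB(t),\qquad X(0)=0,\qquad\Theta=[1/2,2].$$
Here $\omega=0$, so $\mathcal R\asymp(1+TI)^{-1}$ for every $n$ and every $h\le h_0$, including a fixed step. The equation $\Psi_\ell(\theta)=0$ has the explicit form
$$e^{-\theta h}=\frac{\sum_ig_\ell(X_i)X_{i+1}}{\sum_ig_\ell(X_i)X_i}.$$
We compare this with the projection onto $\Theta$ of
$$\check\theta=-\frac{\sum_iw_iX_i(X_{i+1}-X_i)}{h\sum_iw_iX_i^2}.$$
The ordinary LSE has $w_i=1$. The LSE of \cite{FF} has $w_i=\sigma_{t_i}^{-2}$, so it requires the volatility at the observation times. We grant it these values and test it only on right-continuous step functions, for which they are unambiguous.

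\begin{proposition}\label{Pls}
Let $T=\Delta n^{1/2}$ and $\theta=1$. There are $c>0$ and $n_0=n_0(\Delta)$ such that, for $n\ge n_0$ and $0<\us\le1$, the largest mean squared error over deterministic right-continuous step volatilities with values in $[\us,1]$ is at least
$$\frac{c}{1+T\us^2}\ \mbox{ for the ordinary LSE},\qquad\frac{c}{1+T\us^4}\ \mbox{ for the weighted LSE}.$$
\end{proposition}

\begin{proof}
Let $p=1$ in the ordinary case and $p=2$ in the weighted case. Let $S$ be the smallest grid point with $S\ge\max\{1,\e^pT\}$. For large $n$ we have $S\le T$. Take $\sigma_t^2=1$ for $t<S$ and $\sigma_t^2=\e$ for $t\ge S$. If $p=2$, exchange the values $1$ and $\e$ on each interval $[t_i,t_i+\e h/2)$. Up to a common factor, $w_i=1$ for $t_i<S$ and $w_i=\e^{p-1}$ for $t_i\ge S$.

Now $X_{i+1}=e^{-h}X_i+\xi_i$, where the $\xi_i$ are independent centred Gaussian variables. Their variances lie between $ch$ and $h$ for $t_i<S$, and are at most $2\e h$ afterwards. So $EX_i^2\le C$ for all $i$, and
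$$EX_i^2\ge c\quad(\tfrac12\le t_i<S),\qquad EX_i^2\le C\big(e^{-2(t_i-S)}+\e\big)\quad(t_i\ge S).$$
Put $N=\sum_iw_iX_i\xi_i$ and $D=h\sum_iw_iX_i^2$. Then $EN^2\ge cS$ and $ED\le C(S+\e^pT)\le CS$.

As $N$ is a quadratic polynomial in Gaussian variables, hypercontractivity gives $EN^4\le81(EN^2)^2$; see \cite[Chapter 5]{Ja}. By the Paley-Zygmund inequality, $P(N^2\ge EN^2/2)\ge1/324$. By Markov's inequality, $P(D>648\,ED)\le1/648$. Thus $|N|/D\ge cS^{-1/2}$ with probability at least $1/648$.

Finally, $\check\theta=(1-e^{-h})/h-N/D$. The first term differs from $1$ by at most $h\le\Delta^2T^{-1/2}S^{-1/2}$, which is negligible for large $n$. After projection, the error is therefore at least $\min\{1/2,cS^{-1/2}\}$ with probability at least $1/648$. Since $1\le S\le2+\e^pT$, the claim follows.
\end{proof}

Table \ref{tab} collects the consequences of Corollary \ref{Cor} and Proposition \ref{Pls}. Simulations with constant volatilities cannot reveal these effects, because the law of $\check\theta$ is then the same for every level of the volatility.

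\begin{table}[ht]
\centering
\caption{Conditions for consistency in the example, with $T=\Delta n^{1/2}$}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Estimator & Condition & What is proved\\
\midrule
weighted LSE of \cite{FF} & $n^{1/8}\us\to\infty$ & necessary\\
ordinary LSE & $n^{1/4}\us\to\infty$ & necessary\\
$\tilde\theta$, and the best estimator from the samples & $n^{9/16}\us\to\infty$ & necessary and sufficient\\
best estimator from the whole path & $n^{3/4}\us\to\infty$ & necessary and sufficient\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For the mean-reverting equations of Assumption \ref{A}, sampled as in \cite{FF}, the lower volatility bound may tend to zero at any rate slower than $n^{-9/16}$, and no estimator tolerates more. The obstruction has two sources. A prior can hold the process near its equilibrium, and it can hide a change of drift in excursions that the observer does not see. A bounded instrument that gives extra weight to small observations handles both, up to constant factors, without knowledge of $\us$.

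We have not determined the exact constants. When $nh^2\to\infty$ and the equation is nonlinear, our two bounds may differ by the term $\omega^2$. Equations with several equilibria, and equations in higher dimensions, are not covered.

\end{document}
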